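\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On the best possible accuracy of the poissonisation in the infinite occupancy scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how closely the whole trajectory of the infinite occupancy scheme can follow that of the poissonised scheme when all couplings are allowed. Let $M(n)$ be the mean total probability of the cells that are empty at time $n$ in the poissonised scheme. For arbitrary cell probabilities, the least possible almost sure upper limit of the distance between the two numbers of non-empty cells is $0$, $1$, $2$ or $\infty$. It is at most $0$, $1$ or $2$ if and only if the series $\sum M(n)^2$, $\sum M(n)^4$ or $\sum M(n)^5$, respectively, converges. For distributions of finite entropy, an accuracy $o(\Delta_n)$ with $\Delta_n\uparrow\infty$ is attainable if and only if $\sum M(n)^5/\Delta_n^2<\infty$. Under regular variation, the transitions occur at the indices $1/2$, $3/4$ and $4/5$.
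\end{abstract}

\section{Introduction}

Balls are thrown one by one, independently, into cells $1,2,\ldots$, and hit cell $i$ with probability $p_i$, where $p_1\ge p_2\ge\ldots>0$ and $\sum p_i=1$. Let $J_i(n)$ be the content of cell $i$ after $n$ throws. In the poissonised scheme, the contents of the cells are independent Poisson processes $P_i(t)$ with intensities $p_i$. Put
\[
R^*_{n,k}=\sum_{i=1}^\infty \I(J_i(n)\ge k),\qquad \wt R^*_{n,k}=\sum_{i=1}^\infty \I(P_i(n)\ge k),
\]
and write $R_n=R^*_{n,1}$ and $\wt R_n=\wt R^*_{n,1}$ for the numbers of non-empty cells. A \emph{coupling} is any construction of both schemes, for all times at once, on one probability space. In the \emph{standard} coupling, $P_i(t)=J_i(P(t))$ for an independent Poisson process $P$ of intensity one.

The summands of $\wt R^*_{n,k}$ are independent. For this reason limit theorems are usually proved for the poissonised scheme and then transferred to the original one. Karlin (1967) has obtained central limit theorems in this way under the condition
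\begin{equation}\label{reg}
\max\{i:\ p_i\ge 1/x\}=x^\theta L(x),\qquad \theta\in[0,1],
\end{equation}
where $L$ is slowly varying (and $\theta>0$ for the normal limit). Dutko (1989) has replaced this condition by the divergence of the variance. Gnedin, Hansen and Pitman (2007) have compared the moments in the two schemes.

Chebunin and Kovalevskii (2016) and Durieu and Wang (2016) have transferred functional limit theorems. Buraczewski, Iksanov and Kotelnikova (2023) and Iksanov and Kotelnikova (2023) have proved laws of the iterated logarithm for both schemes.

Chebunin (2017) has studied the almost sure accuracy of the poissonisation. He has shown that, for the standard coupling and under (\ref{reg}) with $\theta<1$, the difference $R^*_{n,k}-\wt R^*_{n,k}$ is a.s.\ negligible with respect to any sequence growing faster than
\begin{equation}\label{old}
\max\{n^{\theta-1/2}L(n)\ln\ln n,\ \ln n\}.
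\end{equation}

Barbour and Gnedin (2009) have bounded the total variation distance between the small counts of the two schemes at a single time $n$, by separating the rare cells from the others. Derbazi, Gnedin and Marynych (2023) have used this bound to compare the schemes on short time windows.

Ruzankin and Borisov (2020) have estimated the minimal distance in probability between a Bernoulli partial sum process and the accompanying Poisson process.

In this paper, we determine the best almost sure accuracy over all couplings. The answer is expressed through the mean missing mass and the sums of its powers,
\[
M(t)=\sum_{i=1}^\infty p_ie^{-tp_i},\qquad S_r=\sum_{n=1}^\infty M(n)^r .
\]

\begin{Theorem}\label{T1}
Let the probabilities $p_i$ be arbitrary, and put
\[
w^*=\left\{
\begin{array}{ll}
0, & \textrm{if } S_2<\infty;\\
1, & \textrm{if } S_2=\infty,\ S_4<\infty;\\
2, & \textrm{if } S_4=\infty,\ S_5<\infty;\\
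\infty, & \textrm{if } S_5=\infty.
\end{array}\right.
\]
For every coupling,
\[
\limsup_{n\to\infty}|R_n-\wt R_n|\ge w^*\quad\textrm{a.s.}
\]
There exists a coupling such that, simultaneously for all $k\ge1$,
\[
\limsup_{n\to\infty}|R^*_{n,k}-\wt R^*_{n,k}|\le w^*\quad\textrm{a.s.}
\]
\end{Theorem}

Thus, if the error can be kept bounded at all, it can be kept eventually within two cells. The next theorem deals with unbounded errors under the condition
\begin{equation}\label{ent}
\sum_{n=1}^\infty \frac{M(n)^2}{n}<\infty .
\end{equation}
Since $\sum_n M(n)/n=-\sum_i p_i\ln(1-e^{-p_i})$, this condition holds whenever the entropy $\sum p_i\ln(1/p_i)$ is finite.

\begin{Theorem}\label{T2}
Assume (\ref{ent}), and let $1\le\Delta_n\uparrow\infty$. If the series
\begin{equation}\label{test}
\sum_{n=1}^\infty \frac{M(n)^5}{\Delta_n^2}
\end{equation}
converges, then there exists a coupling such that $(R^*_{n,k}-\wt R^*_{n,k})/\Delta_n\to0$ a.s.\ for all $k\ge1$. If it diverges, then, for every coupling,
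\[
\limsup_{n\to\infty}\frac{|R_n-\wt R_n|}{\Delta_n}=\infty\quad\textrm{a.s.}
\]
\end{Theorem}

\begin{Corollary}\label{C1}
Assume (\ref{reg}). Then $w^*=0$ for $\theta<1/2$, $w^*=1$ for $1/2<\theta<3/4$, $w^*=2$ for $3/4<\theta<4/5$, and $w^*=\infty$ for $\theta>4/5$. If $L$ has a finite positive limit, then $w^*=1,2,\infty$ at $\theta=1/2,\,3/4,\,4/5$, respectively. For $4/5<\theta<1$, a coupling with
\[
R_n-\wt R_n=O\left(n^{5\theta/2-2}L(n)^{5/2}(\ln n)^a\right)\quad\textrm{a.s.}
\]
exists if and only if $a>1/2$.
\end{Corollary}

Note that $5\theta/2-2<\theta-1/2$ for $\theta<1$, and that for $1/2<\theta<4/5$ the power of $n$ in (\ref{old}) is replaced by a constant.

\begin{Remark}
The upper bounds hold, with an extra factor $2$, for the numbers $R^*_{n,k}-R^*_{n,k+1}$ of cells with exactly $k$ balls. In particular, if $S_5<\infty$, then any a.s.\ constant upper or lower limit of these statistics, with any deterministic centring and any normalisation tending to infinity, is the same in both schemes. The lower bounds are proved for $k=1$.
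\end{Remark}

Here is an informal explanation of the fifth power. Near time $n$, new cells are found at rate $q=M(n)$. The number found in $\ell$ steps has variance about $\ell q$ in the poissonised scheme and $\ell q(1-q)$ in the original one. An error $\Delta$ cannot conceal this difference once $\ell$ is much larger than $\Delta^2/q^3$. There are about $nq^3/\Delta^2$ such intervals, and each carries information of order $q^2$ about which scheme is observed.

The main work is to show that this effect and the multiple Poisson arrivals are the only obstructions. We convert Poisson arrivals into Bernoulli ones block by block, passing a discrepancy of $0$ or $1$ from each block to the next. We keep this discrepancy hidden and control only its conditional mean given the output. This mean moves in steps of order $q$, so it is cheap to keep it inside $(0,1)$. Following the conditional law of a hidden state is a familiar device from the intertwining of Markov chains, see Diaconis and Fill (1990).

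In Section 2 we carry out this construction for Bernoulli trials. Sections 3 and 4 contain the proofs of the upper and the lower bounds, and Section 5 that of the corollary. Three auxiliary lemmas are proved in the Appendix. The letter $C$ stands for positive constants that may vary from line to line.

\section{Coupling of Bernoulli and Poisson sequences}

We use the Hellinger distance $H$, defined by $H^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. It is a metric which does not increase under Markov kernels. Its square is subadditive over products and does not exceed the relative entropy. Also, $H^2/2\le d_{TV}\le H$.

A \emph{configuration} on $n$ sites is a vector $x\in{\mathbb Z}_+^n$, where $x_s$ is the number of balls arriving at step $s$. Put
\[
|x|=\sum_{s\le n}x_s,\qquad \|y-x\|=\max_{t\le n}\Big|\sum_{s\le t}(y_s-x_s)\Big|.
\]
A \emph{$w$-map} is a Markov kernel that sends $x$ either to a configuration $y$ with $\|y-x\|\le w$ or to an absorbing failure state $\partial$. It is \emph{balanced} if $|y|=|x|$ whenever $y\ne\partial$. Its \emph{cost from $\mu$ to $\nu$} is the squared Hellinger distance between $\nu$ and the image of $\mu$. Under composition, both the bounds $w$ and the square roots of the costs are subadditive. Declaring failure on an event of probability $\delta$ increases the square root of the cost by at most $\sqrt{2\delta}$.

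Let $\pi_n$ and $\beta_n$ be the laws of $n$ independent Poisson and, respectively, Bernoulli variables with mean $q$. In this section, all constants are absolute.

\begin{Proposition}\label{P1}
There are constants $h_0$ and $C$ such that the following holds. Let $n>h\ge h_0$ be powers of two and $q=1/h$.

(i) For $(w,r)=(0,2),\ (1,4),\ (2,5)$, there is a balanced $w$-map from $\pi_n$ to $\beta_n$ of cost at most $C(nq^r+q^{1/4})$.

(ii) For every integer $d\ge1$, there is a balanced $Cd$-map from $\pi_n$ to $\beta_n$ of cost at most $C\left(nq^5/d^2+d^2/(nq)\right)$.
\end{Proposition}

We start with one block of $h$ sites, and write $\pi=\pi_h$, $\beta=\beta_h$. Fix $w\in\{1,2,22\}$. Let $c(x)=\sum_s(x_s-1)^+$ be the number of \emph{surplus} balls. Denote by $G$ the set of all $x$ such that $|x|\le\ln h$ and
\[
\textrm{either }\ c(x)\le w,\qquad\textrm{or }\ c(x)=w+1\ \textrm{ and }\ x_1=x_h=0,
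\]
and let $G_0=\{x\in G:\ c(x)=0\}$. By independence of the coordinates,
\[
\E_\pi q^{-c(x)}\le e,\qquad \E_\pi\big(q^{-c(x)};\,x_1\ge1\big)\le 2eq .
\]
Under both $\pi$ and $\beta$, the event $\{|x|\ge m\}$ has probability at most $1/m!$. Hence $\pi(G^c)+\beta(G_0^c)\le Cq^{w+2}$.

Let $\chi$ be the signed measure with mass $q$ at each one-ball configuration and mass $-1$ at the empty configuration $0$. Then $\sum\chi(z)=0$, $\sum|z|\chi(z)=1$ and $|\chi|\le4\beta$. Define
\[
\beta^*=\pi\,\I_{G^c}+\beta\,\I_{G_0}+a\delta_0+b\chi,
\]
where $a$ and $b$ are chosen so that $\sum\beta^*(z)=\sum|z|\beta^*(z)=1$. The Cauchy--Schwarz inequality gives $a^2+b^2\le Cq^{w+2}$. So $\beta^*$ is a probability measure for large $h$, and
\begin{equation}\label{star}
H^2(\beta^*,\beta)\le Cq^{w+2}.
\end{equation}

\begin{Lemma}\label{L1}
Let $q^{1/4}/2\le\lambda\le3/4$ and $|\tau|\le q$. Let $\eta$ be a Bernoulli variable with mean $\lambda$, and let $x$ be independent of $\eta$ with law $\pi$. There is a Markov kernel $(\eta,x)\mapsto(\eta',y)$ such that

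(a) $\eta'=\eta+|y|-|x|\in\{0,1\}$, and $|\eta+\sum_{s\le t}(y_s-x_s)|\le w$ for all $t\le h$;

(b) $y$ has law $\beta^*+\tau\chi$;

(c) $|\PP(\eta'=1,\,y=z)-\lambda\PP(y=z)|\le Cq(1+|z|)^C\beta(z)\,\I(z\in G_0)$ for all $z$.
\end{Lemma}

\begin{proof}
Call a function on $G_0$ \emph{small} if its absolute value is at most $Cq(1+|z|)^C\beta(z)$. The function $\beta^*+\tau\chi-\beta$ is small. So is $\pi-\beta$, because $\pi(z)/\beta(z)=e^{-1}(1-q)^{|z|-h}$ on $G_0$. We define $y$ in three cases, and $\eta'$ is then given by (a).

\emph{Case 1: $x\notin G$.} Put $y=x$.

\emph{Case 2: $x\in G\setminus G_0$.} Write $c=c(x)$, and call a site $s$ \emph{multiple} if $x_s\ge2$. Remove the $c$ surplus balls, and put one ball at each of $c-\eta$ empty sites. Then $y\in G_0$ and $\eta'=0$. The new sites are chosen as follows.
\begin{itemize}
\item If $\eta=0$, one of them is a uniformly chosen empty site $u$.
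\item If $\eta=0$ and $c=w+1$, another one is site $h$ when $u$ lies to the left of some multiple site, and site $1$ otherwise.
\item If $\eta=1$ and $c=w+1$, one of them is site $h$.
\item Any remaining ones are chosen by a fixed rule.
\end{itemize}
The quantity $\eta+\sum_{s\le t}(y_s-x_s)$ lies in $[-c,c]$. It can equal $c$ only if all new sites lie to the left of all multiple sites. It can equal $-c$ only if $\eta=0$ and all new sites lie to the right of all multiple sites. Both possibilities are excluded when $c=w+1$, so (a) holds.

The function $\mu(z)=\PP(x\in G\setminus G_0,\ y=z)$ is small. Indeed, at most $(1+|z|)^{2w+2}$ configurations $x$ can lead to a given $z$, and $\beta(z)\ge q^{|z|}/4$. If $\eta=1$, then $\pi(x)\le q^{|x|}=q^{|z|+1}$. If $\eta=0$, then $\pi(x)\le q^{|z|}$, and $u$ is one of the sites occupied in $z$ with probability at most $2|z|q$.

\emph{Case 3: $x\in G_0$.} We use this case to correct the law of the output. The function $f=\pi+\mu-\beta^*-\tau\chi$ on $G_0$ is small and has sum zero. Make $G_0$ a tree with root $0$, where the parent of $z$ is obtained by deleting its rightmost ball. Let $\Phi(z)$ be the sum of $f$ over $z$ and all its descendants, so that $\Phi(0)=0$. A vertex $z$ has at most $h^s/s!$ descendants in generation $s$, each of $\beta$-mass at most $(2q)^s\beta(z)$. Therefore
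\[
\Psi(z)=|\Phi(z)|+\sum_{z'\textrm{ child of }z}|\Phi(z')|
\]
is small. As $|z|\le\ln h$, for large $h$ we get $\Psi(z)\le\min(\lambda,1-\lambda)\,\pi(z)$.

For each $z\ne0$, with parent $z^-$, do the following. If $\Phi(z)>0$, send mass $\Phi(z)$ from $(\eta,x)=(1,z)$ to $(\eta',y)=(0,z^-)$. If $\Phi(z)<0$, send mass $|\Phi(z)|$ from $(0,z^-)$ to $(1,z)$. Leave all the remaining mass in place. The bound on $\Psi$ shows that enough mass is available, and all these moves satisfy (a).

The net outflow from a configuration $z$ is $\Phi(z)-\sum_{z'\textrm{ child of }z}\Phi(z')=f(z)$. Hence $\PP(y=z)=\pi(z)-f(z)+\mu(z)$ on $G_0$, which gives (b). On $G_0$, both $\PP(\eta'=1,y=z)-\lambda\pi(z)$ and $\PP(y=z)-\pi(z)$ are small. Outputs outside $G_0$ come only from Case 1, where $(\eta',y)=(\eta,x)$. This gives (c).
\end{proof}

The next lemma bounds the drift needed to keep a martingale with small steps inside an interval. It is proved in the Appendix.

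\begin{Lemma}\label{L2}
There are positive constants $K$, $C$ and $\sigma_*$ with the following property. Let $\sigma_1,\ldots,\sigma_T\in(0,\sigma_*]$. Suppose that a process adapted to a filtration $({\cal F}_t)$ starts at $\gamma_0=0$ and makes steps
\[
\gamma_t=\gamma_{t-1}+u_t+\xi_t,\qquad u_t=-\frac{K\sigma_t^2\gamma_{t-1}}{1-\gamma_{t-1}^2},\qquad t\le T,
\]
where, whenever step $t$ is made,
\[
\E(\xi_t|{\cal F}_{t-1})=0,\quad \E(\xi_t^2|{\cal F}_{t-1})\le\sigma_t^2,\quad \PP(|\xi_t|>\sigma_t^{2/3}|{\cal F}_{t-1})\le\sigma_t^4 .
\]
The process halts before step $t$ if $1-\gamma_{t-1}^2<\sigma_t^{1/2}$, and after step $t$ if $|\xi_t|>\sigma_t^{2/3}$. Put $u_t=0$ for the steps not made. Then $|u_t|\le K\sigma_t^{3/2}$, we have $\max_{t\le T}|\gamma_t|<1$ if there is no halt, and
\[
\PP(\textrm{halt})+\sum_{t=1}^T\E u_t^2\le C\sum_{t=1}^T\sigma_t^4 .
\]
\end{Lemma}

Now we join $T$ blocks. For an integer $d\ge1$, put
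\[
\varepsilon=q/d,\qquad \nu_i=(1-i/d)\pi+(i/d)\beta^*,\quad 0\le i\le d .
\]

\begin{Lemma}\label{L3}
Let $1\le i\le d$, and let $\rho_0,\ldots,\rho_T\in[q^{1/4},1/2]$ satisfy $|\rho_t-\rho_{t-1}|\le\varepsilon/4$. One can construct $x$ with law $\nu_{i-1}^{\otimes T}$, an output $y$ (a configuration or $\partial$), and $\eta_0,\eta_T\in\{0,1\}$ such that, on $\{y\neq\partial\}$,
\[
|y|-|x|=\eta_T-\eta_0,\qquad \max_{t\le Th}\Big|\eta_0+\sum_{s\le t}(y_s-x_s)\Big|\le w .
\]
Moreover, $\PP(\eta_0=1)=\rho_0$, $\PP(\eta_T=1,\,y\ne\partial)\le2\rho_T$, and
\[
H^2\big({\cal L}(y),\nu_i^{\otimes T}\big)\le C\sum_{t=1}^T\left((\rho_t-\rho_{t-1})^2+\frac{\varepsilon^4}{\rho_t^4}\right).
\]
\end{Lemma}

\begin{proof}
First consider a single block $x$ with law $\nu_{i-1}\ge\pi/d$, an independent $\eta$ as in Lemma \ref{L1}, and a number $|\tau|\le\varepsilon$. With probability $\pi(x)/(d\nu_{i-1}(x))$, apply the kernel of Lemma \ref{L1} with parameters $\lambda$ and $d\tau$. Otherwise put $(\eta',y)=(\eta,x)$. Then property (a) holds, $y$ has law $\nu_i+\tau\chi$, and so $\E\eta'=\lambda+\tau$. The left side of (c) is divided by $d$. On $G_0$, both $\nu_i$ and $\nu_i+\tau\chi$ lie between $\beta/2$ and $2\beta$, and all moments of $|y|$ under $\beta$ are bounded uniformly in $h$. Hence
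\begin{equation}\label{post}
\big\|\PP(\eta'=1\,|\,y)-\lambda-\tau\big\|_{L^{12}}\le C_1\varepsilon .
\end{equation}
The relative entropy of $\nu_i+\tau\chi$ with respect to $\nu_i$ is at most $\tau^2\sum\chi^2/\nu_i\le C\tau^2$.

Take $\eta_0$ with mean $\rho_0$, independent of the input, and treat the blocks in turn. Let ${\cal F}_t$ be generated by the first $t$ \emph{output} blocks only. Let $\eta_t$ be the value of $\eta'$ after block $t$, and put
\[
\lambda_t=\PP(\eta_t=1|{\cal F}_t),\qquad \gamma_t=2(\lambda_t/\rho_t-1),\qquad \sigma_t=2C_1\varepsilon/\rho_t\le 2C_1q^{3/4}.
\]
Given ${\cal F}_{t-1}$, input block $t$ has law $\nu_{i-1}$ and is independent of $\eta_{t-1}$. Until $\gamma$ halts in the sense of Lemma \ref{L2}, we apply the above kernel to this block with $\lambda=\lambda_{t-1}$ and
\[
\tau=\tau_t=(\rho_t-\rho_{t-1})(1+\gamma_{t-1}/2)+\rho_tu_t/2 .
\]
These parameters are admissible. Indeed, $|\gamma_{t-1}|<1$ gives $q^{1/4}/2\le\lambda_{t-1}\le3/4$, and $|\tau_t|\le3\varepsilon/8+KC_1\varepsilon\sigma_t^{1/2}\le\varepsilon$ for large $h$. We obtain
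\[
\gamma_t=\gamma_{t-1}+u_t+\xi_t,\qquad \xi_t=2(\lambda_t-\lambda_{t-1}-\tau_t)/\rho_t .
\]
Here $\E(\xi_t|{\cal F}_{t-1})=0$, and $\E(\xi_t^{12}|{\cal F}_{t-1})\le\sigma_t^{12}$ by (\ref{post}). So Lemma \ref{L2} applies.

After a halt, draw the remaining output blocks independently from $\nu_i$ and put $\tau_t=0$. By the chain rule, the relative entropy of the whole output with respect to $\nu_i^{\otimes T}$ is at most $C\sum\E\tau_t^2$. Finally, replace the output by $\partial$ if there was a halt. The bound on $H^2$ follows from Lemma \ref{L2}. The event that there is no halt belongs to ${\cal F}_T$, and $\lambda_T\le2\rho_T$ on it. The pathwise assertions follow from (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) For $w=0$, take the identity map. Its cost is at most $2nq^2$ by the classical inequality of Le Cam (1960).

For $w=1,2$, use Lemma \ref{L3} with $d=1$, $T=nq$ and
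\[
\rho_t=\min\big\{1/2,\ q^{1/4}+q\min(t,T-t)/4\big\}.
\]
At most $C/q$ indices have $\rho_t<1/2$, so the bound of the lemma is at most $C(q+Tq^4)$. Declare failure also when $\eta_0=1$ or $\eta_T=1$, which adds probability at most $3q^{1/4}$. The conditional law of $y$ given $x$ is now a balanced $w$-map. By (\ref{star}), its cost from $\pi_n$ to $\beta_n$ is at most $C(q^{1/4}+Tq^4+Tq^{w+2})$, as required.

(ii) No cost exceeds $2$, so we may assume $d^2\le nq$. We first construct a $23d$-map from $\pi_{n/2}$ to $\beta_{n/2}$, not necessarily balanced, of cost at most $Cnq^5/d^2$.

Suppose $d\le h^{10}$. Take $w=22$, $T=nq/2$ and $\rho_t\equiv1/2$. For each $i$, Lemma \ref{L3} gives a $23$-map from $\nu_{i-1}^{\otimes T}$ to $\nu_i^{\otimes T}$ of cost at most $CTq^4/d^4$. Compose these $d$ maps. By (\ref{star}), the resulting cost from $\pi_{n/2}$ to $\beta_{n/2}$ is at most $CT(q^4/d^2+q^{24})\le Cnq^5/d^2$.

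Suppose $d>h^{10}$. Split the $n/2$ sites into $T=nq^3/2$ blocks of length $\ell=h^3$. We need the following result of Rio (2009, Theorem 4.1): a sum of i.i.d.\ centred variables distributed as $\zeta$ can be coupled with a centred normal variable of the same variance so that the mean square difference is at most $C\E\zeta^4/\E\zeta^2$. Let $N$ be Poisson with mean $h^2$, and let $B$ be binomial with parameters $\ell$ and $q+\tau/\ell$, where $|\tau|\le1$. Both standard deviations are $h+O(1)$. So $N$ and $B$ can be coupled with
\[
\E(B-N-\tau)=0,\qquad\E(B-N-\tau)^2\le C_2^2,\quad\textrm{where } C_2\ge1 .
\]
Let $d\gamma_t$ be the number of output balls minus the number of input balls in the first $t$ blocks. Let ${\cal F}_t$ now be the whole past, and put $\sigma_t=C_2/d$ and $\tau_t=du_t$. Then $|\tau_t|\le1$ for large $h$. If input block $t$ has $N$ balls, draw $B$ from the above coupling with $\tau=\tau_t$, and output a uniformly chosen set of $B$ sites.

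Given the past, this output block consists of independent Bernoulli variables with mean $q+\tau_t/\ell$. Its relative entropy with respect to $\beta_\ell$ is at most $\tau_t^2/(\ell q(1-q))\le2q^2\tau_t^2$. We have $\xi_t=(B-N-\tau_t)/d$. Since $B\le\ell\le d^{3/10}$, the event $|\xi_t|>\sigma_t^{2/3}$ forces $N>d^{1/3}-1$. As $\E N\le d^{1/5}$, this has probability at most $d^{-4}$ for large $h$. Thus Lemma \ref{L2} applies, and we treat a halt as in Lemma \ref{L3}. Without a halt, $|\gamma_t|<1$ and $B,N\le d$ in every block. We obtain a $2d$-map of cost at most $CTd^{-4}(1+q^2d^2)\le Cnq^5/d^2$.

It remains to balance the map. Consider the deletion of a uniformly chosen ball, and the insertion of a ball at a uniformly chosen site (for $\pi_{n/2}$) or a uniformly chosen empty site (for $\beta_{n/2}$). An impossible operation results in failure. Each operation preserves the family of conditional laws given the total, and shifts the total by one. It therefore moves the law by at most $C/\sqrt{nq}$ in the Hellinger distance. Indeed, for a Poisson total, the $\chi^2$-divergence of the shifted law is $2/(nq)$. For the binomial probabilities $b_m(k)$, with $m=n/2$,
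\[
\sum_k\big(\sqrt{b_m(k-1)}-\sqrt{b_m(k)}\big)^2\le\sum_{k=0}^{m+1}\frac{(b_m(k-1)-b_m(k))^2}{b_{m+1}(k)}=\frac1{(m+1)q(1-q)} .
\]

Apply the $23d$-map to the first half of the sites, and restore the total by at most $23d$ insertions or deletions in the second half. Before these operations, the second half is independent of everything that happened in the first. So this is a balanced $46d$-map from $\pi_{n/2}\otimes\pi_{n/2}$ to $\beta_{n/2}\otimes\pi_{n/2}$, of cost at most $C(nq^5/d^2+d^2/(nq))$. In the same way, converting the second half and restoring the total in the first half gives a balanced $46d$-map from $\beta_{n/2}\otimes\pi_{n/2}$ to $\beta_n$, with the same bound on the cost. The composition of the two maps proves (ii).
\end{proof}

\section{Proof of Theorems 1 and 2: upper bounds}

By the following lemma, proved in the Appendix, it is enough to succeed with positive probability.

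\begin{Lemma}\label{L4}
Let $v_n\ge0$. If the event
\[
\big\{\textrm{for each $k$,}\ \ |R^*_{n,k}-\wt R^*_{n,k}|\le v_n\ \textrm{ for all large $n$}\big\}
\]
has positive probability for some coupling, then it has probability one for another coupling.
\end{Lemma}

In Theorem \ref{T1}, we may assume $w^*<\infty$. We then put $\Delta_n\equiv1$ and $r=2,4,5$ for $w^*=0,1,2$, respectively. In Theorem \ref{T2}, we put $r=5$. There it is enough to obtain the error $O(\Delta_n)$. Indeed, choose $\delta_n\downarrow0$ so slowly that $\sum M(n)^5/(\delta_n\Delta_n)^2<\infty$, and replace $\Delta_n$ by $\max\{1,\max_{m\le n}\delta_m\Delta_m\}=o(\Delta_n)$.

\emph{Step 1: open cells.} As in Barbour and Gnedin (2009), we ignore the cells that are already well filled. For sequences $a=(a_j)_{j\ge1}$, consider the norm
\[
{\cal N}(a)=\Big(\sum_j 2^j|a_j|^r/\Delta_{2^j}^2\Big)^{1/r}+\Big(\sum_ja_j^2\Big)^{1/2}.
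\]
It is finite for $a_j=2^{-2j/3}$. By our assumptions and the condensation test, it is also finite for $a_j=M(2^{j-1})$. Further,
\[
a_j^{(k,m)}:=\sum_{i\ge m}p_i\PP(P_i(2^j)=k-1)\le2^{k-1}\sum_{i\ge m}p_ie^{-2^{j-1}p_i},
\]
so ${\cal N}(a^{(k,m)})\to0$ as $m\to\infty$ by dominated convergence. Choose $1=i_1<i_2<\ldots$ such that $i_k\ge e^k$ and ${\cal N}(a^{(k,i_k)})\le2^{-k}$ for $k\ge2$. Put $k(i)=\max\{k:\ i_k\le i\}$. Then $k(i)\le1+\ln i\le1+\ln(1/p_i)$.

Call cell $i$ \emph{open} while it has fewer than $k(i)$ balls. The \emph{state} of a scheme is the vector of contents, with the $i$th coordinate truncated at $k(i)$. Let
\[
Q_j=\sum_ip_i\I(P_i(2^j)<k(i)),
\]
and let $q_j$ be the least integer power of two that is at least $2\E Q_j+2^{-2j/3}$. Since $\E Q_j=\sum_ka_j^{(k,i_k)}$, we have ${\cal N}((q_j))<\infty$. In particular, $q_j\to0$.

Put $n=2^j$. If $p_i>n^{-0.9}$, then $\PP(P_i(n)<k(i))\le2^{k(i)}e^{-np_i/2}\le Cn^{-2}$. Therefore $\Var Q_j\le n^{-0.9}\E Q_j+Cn^{-2}$, and
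\[
\PP(Q_j>q_j)\le4q_j^{-2}\Var Q_j\le C2^{-j/5}.
\]
So the events $E_m=\{Q_j\le q_j\textrm{ for all }j\ge m\}$ satisfy $\PP(E_m)\to1$.

\emph{Step 2: arrival times.} For large $j$, apply Proposition \ref{P1} with $n=2^j$ and $q=q_j$. In Theorem \ref{T1}, use part (i) and put $w_j=w^*$. The costs are summable, because $\sum2^jq_j^r<\infty$. In Theorem \ref{T2}, use part (ii) with
\[
d=\big\lceil\min\{\Delta_{2^j},(2^jq_j^3)^{1/2}\}\big\rceil .
\]
This gives balanced $w_j$-maps with $w_j\le C\Delta_{2^j}$. Their costs are at most $C(2^jq_j^5/\Delta_{2^j}^2+q_j^2+2^{-j/3})$, and are again summable.

Apply these maps independently for $j\ge m$. If $m$ is large, the joint law of all the outputs is within total variation distance $1/10$ of the product of the Bernoulli laws. Using a maximal coupling, we get a sequence $(x^{(j)})_{j\ge m}$ of independent Poisson configurations and a sequence $(y^{(j)})_{j\ge m}$ of independent Bernoulli configurations, with $2^j$ sites and mean $q_j$ per site, such that with probability at least $9/10$
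\begin{equation}\label{good}
|y^{(j)}|=|x^{(j)}|,\qquad\|y^{(j)}-x^{(j)}\|\le w_j\qquad\textrm{for all }j\ge m .
\end{equation}

\emph{Step 3: the coupling.} The probability of $\{\sum_iP_i(2^m)\le2^m,\ P_1(2^m)\ge1\}$ tends to $1/2$. So, for large $m$, there is a vector $z$ with $\sum z_i\le2^m$ and $z_1\ge1$ such that
\[
\PP\big(E_m\,\big|\,P_i(2^m)=z_i\textrm{ for all }i\big)\ge1/2 .
\]
Add balls to cell $1$ to obtain a vector $z'$ with total $2^m$. As $k(1)=1$, the vectors $z$ and $z'$ give the same state.

Run the two schemes up to time $2^m$, independently of each other and of Step 2. With positive probability, the poissonised scheme is then at $z$ and the original one at $z'$. If this does not happen, continue independently. If it does, continue on each period $(2^j,2^{j+1}]$, $j\ge m$, as follows.

Represent the cells by disjoint subintervals of $[0,1]$ of lengths $p_i$, and the balls by uniform points. Each scheme selects a set $U_j\subset[0,1]$ of measure $q_j$, as the same function of its own state at time $2^j$. This set contains all open cells whenever their total probability is at most $q_j$. The numbers of balls falling in $U_j$ during successive unit time intervals are given by $x^{(j)}$ in the poissonised scheme and by $y^{(j)}$ in the original one. The positions of these balls, in order of arrival, are obtained by applying the quantile function of the uniform law on $U_j$ to a fresh i.i.d.\ uniform sequence, common to both schemes. The balls outside $U_j$ and the exact Poisson arrival times are generated independently. Each scheme, taken alone, has the right law.

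With conditional probability at least $2/5$, both $E_m$ and (\ref{good}) occur. On this event, suppose that the two states agree at time $2^j$. Then the sets $U_j$ agree, and the balls outside $U_j$ do not affect the states. So during the period both schemes run through the same sequence of states, indexed by the number of balls that have fallen in $U_j$. By (\ref{good}), the two indices differ by at most $w_j$ at integer times and are equal at time $2^{j+1}$. By induction,
\[
\Big|\sum_{i\ge i_k}\I(J_i(n)\ge k)-\sum_{i\ge i_k}\I(P_i(n)\ge k)\Big|\le w_j
\]
for all $k\ge1$, $j\ge m$ and $2^j<n\le2^{j+1}$. The finitely many cells $i<i_k$ eventually contain at least $k$ balls in both schemes. Lemma \ref{L4}, with $v_n=w^*$ or $v_n=C\Delta_n$, completes the proof. \qed

\section{Proof of Theorems 1 and 2: lower bounds}

The first obstruction is that of multiple Poisson arrivals. For Bernoulli sums, it is used in Ruzankin and Borisov (2020).

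\begin{Lemma}\label{L5}
If $r\ge2$ is an integer and $S_r=\infty$, then a.s.\ $\wt R_n-\wt R_{n-1}\ge r$ for infinitely many $n$.
\end{Lemma}

\begin{proof}
Let $A_n=\{\wt R_n-\wt R_{n-1}\ge r\}$, $n\ge2$. The increment is a sum of independent indicators with means $e^{-(n-1)p_i}-e^{-np_i}\le1/n$. The sum of these means lies between $M(n)$ and $M(n-1)$. Estimating the probability that exactly $r$ indicators equal one, we get
\[
\PP(A_n)\ge\frac{1-M(n-1)}{r!}\big((M(n)-r/n)^+\big)^r .
\]
Hence $\sum\PP(A_n)=\infty$. The increments of $\wt R$ over disjoint intervals are negatively associated (Derbazi, Gnedin and Marynych (2023), Proposition 2). So the events $A_n$ are pairwise non-positively correlated, and $\sum\I(A_n)=\infty$ a.s.\ by the Chebyshev inequality.
\end{proof}

Since $R_n-R_{n-1}\le1$, under any coupling the difference $\wt R_n-R_n$ then makes infinitely many jumps of size at least $r-1$. Thus $\limsup|R_n-\wt R_n|\ge1$ a.s.\ if $S_2=\infty$, and $\limsup|R_n-\wt R_n|\ge2$ a.s.\ if $S_4=\infty$. The remaining assertions of both theorems are contained in the next proposition.

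\begin{Proposition}\label{P2}
Let $\Delta_n\ge1$ be non-decreasing, and let the series (\ref{test}) diverge. Assume that either $\Delta_n$ is constant or (\ref{ent}) holds. Then $\sup_n|R_n-\wt R_n|/\Delta_n=\infty$ a.s.\ for every coupling.
\end{Proposition}

The assumptions are preserved when $\Delta_n$ is multiplied by a constant greater than one. So it suffices to show that the event
\[
A=\{|R_n-\wt R_n|\le\Delta_n\textrm{ for all }n\}
\]
has probability zero. We first select the time intervals on which the two schemes will be compared.

In this section, put $q_j=M(2^j)$ and $c_j=2^jq_j^5/\Delta_{2^j}^2$. Then $\sum c_j=\infty$ and $c_{j+1}\le2c_j$. Call $j\ge2$ \emph{regular} if $c_{j+2}\ge c_{j-2}/2$. Summing the inequalities
\[
c_{j+2}\le4c_j\I(j\textrm{ is regular})+c_{j-2}/2
\]
over $j\le m$ and letting $m\to\infty$, we see that the sum of $c_j$ over regular $j$ diverges. For regular $j$ we have $q_{j+2}^5\ge q_{j-2}^5/32$. So, with $n=2^j$,
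\begin{equation}\label{dbl}
q_j/2\le M(4n)\le M(n/4)\le2q_j .
\end{equation}

Fix $\Lambda\ge1$ and put $\ell_j=\lceil\Lambda\Delta_{2^j}^2/q_j^3\rceil$. If $\ell_j>2^{j-1}$, then $c_j\le2\Lambda q_j^2$. The sum of $q_j^2$ over such $j$ is finite: either by (\ref{ent}), or, for constant $\Delta_n$, because $q_j^3=O(2^{-j})$ for these $j$. Hence $\sum_{j\in{\cal J}}c_j=\infty$, where $\cal J$ is the set of regular $j\ge j_0$ with $\ell_j\le2^{j-1}$, and $j_0$ is arbitrary. Note that $2^jq_j\ge q_j^{-2}\to\infty$ along $\cal J$.

For each $j\in\cal J$, choose $\lfloor2^{j-1}/\ell_j\rfloor$ disjoint intervals $I=(a,b]\subset(2^{j-1},2^j]$ of length $\ell_j$ with integer ends. Put $q_I=q_j$, $\Delta_I=\Delta_{2^j}$ and $m_I=\ell_jq_j$. Then
\begin{equation}\label{int}
m_I\ge\frac{\Lambda\Delta_I^2}{q_I^2}\ge1,\qquad\sum_Iq_I^2\ge\frac1{8\Lambda}\sum_{j\in\cal J}c_j=\infty .
\end{equation}
Let $Y_I=R_b-R_a$ and $Z_I=Y_I-\E Y_I$, and define $\wt Y_I$ and $\wt Z_I$ in the same way. The following lemma is proved in the Appendix.

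\begin{Lemma}\label{L6}
If $j_0$ is large enough, then

(a) $|\E Y_I-\E\wt Y_I|\le1$ and $\E Z_I^2+m_Iq_I/8\le\E\wt Z_I^2\le2m_I$ for all chosen $I$;

(b) for any finite family of chosen intervals and any reals $g_I$, the variances of $\sum g_IZ_I^2$ and $\sum g_I\wt Z_I^2$ are at most $C\sum g_I^2m_I^2$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{P2}]
For a finite family of chosen intervals, consider the weighted quadratic variations
\[
F=\sum_I\frac{q_I}{m_I}Z_I^2,\qquad\wt F=\sum_I\frac{q_I}{m_I}\wt Z_I^2,\qquad\textrm{and put}\quad s=\sum_Iq_I^2 .
\]
By Lemma \ref{L6}, $\E(\wt F-F)\ge s/8$ and $\Var(\wt F-F)\le Cs$ for any coupling. Hence $\PP(\wt F-F<s/16)\le C/s$. On $A$, we have $|Z_I-\wt Z_I|\le3\Delta_I$. Therefore, by (\ref{int}),
\[
\frac s{16}\Big(\PP(A)-\frac Cs\Big)\le\E(|\wt F-F|;A)\le\sum_I\frac{q_I}{m_I}\,3\Delta_I\cdot2\sqrt{2m_I}\le\frac{9s}{\sqrt\Lambda}.
\]
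By (\ref{int}), we may let $s\to\infty$, which gives $\PP(A)\le144/\sqrt\Lambda$. Since $\Lambda$ is arbitrary, $\PP(A)=0$.
\end{proof}

{\it Theorems \ref{T1} and \ref{T2} are proved.}

\section{Proof of Corollary 1}

The quantity $tM(t)$ is the mean number of cells with exactly one ball at time $t$ in the poissonised scheme. By Karlin (1967), see also Gnedin, Hansen and Pitman (2007),
\[
M(t)\sim\theta\,\Gamma(1-\theta)\,t^{\theta-1}L(t)\qquad\textrm{for }0<\theta<1 .
\]
Also, $M(t)=O(L(t)/t)$ for $\theta=0$, and $M$ is slowly varying for $\theta=1$. Thus $S_r<\infty$ if $r(1-\theta)>1$, and $S_r=\infty$ if $r(1-\theta)<1$. If $r(1-\theta)=1$ and $L$ has a positive limit, then $S_r=\infty$. Theorem \ref{T1} now gives the values of $w^*$.

For $4/5<\theta<1$, condition (\ref{ent}) holds. The sequence $n^{5\theta/2-2}L(n)^{5/2}(\ln n)^a$ varies regularly with a positive index, so it is equivalent to some $\Delta_n\uparrow\infty$. The terms of (\ref{test}) are then of exact order $n^{-1}(\ln n)^{-2a}$, and Theorem \ref{T2} applies. \qed

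\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $V(\gamma)=(1-\gamma^2)^{-8}$. Suppose that step $t$ is made. Write $\gamma=\gamma_{t-1}$, $\sigma=\sigma_t$, $\phi=1-\gamma^2\ge\sigma^{1/2}$, and $\xi'=\xi_t\I(|\xi_t|\le\sigma^{2/3})$. Then $|u_t|\le K\sigma^{3/2}$, which is at most $\sigma$ if $\sigma_*\le K^{-2}$. By the Cauchy--Schwarz inequality, $|\E(\xi'|{\cal F}_{t-1})|\le\sigma^3$.

We have $|u_t+\xi'|\le2\sigma^{2/3}\le2\sigma^{1/6}\phi$. So, for small $\sigma_*$, on the segment from $\gamma$ to $\gamma+u_t+\xi'$ the function $1-v^2$ is at least $\phi/2$, and $V''\le C\phi^{-10}$. In particular, $|\gamma_t|<1$ if $\xi'=\xi_t$. Since $V'(\gamma)=16\gamma\phi^{-9}$, the Taylor formula gives
\[
\E\big(V(\gamma+u_t+\xi')\,|\,{\cal F}_{t-1}\big)\le V(\gamma)+(C_3-16K\gamma^2)\sigma^2\phi^{-10},
\]
where $C_3$ does not depend on $K$. Take $K=(C_3+1)/8$. If $\gamma^2\ge1/2$, the right side is at most $(1-\sigma^2)V(\gamma)$. If $\gamma^2<1/2$, it is at most $(1-\sigma^2)V(\gamma)+C_4\sigma^2$ for a constant $C_4\ge1$.

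Let $A_t$ be the event that steps $1,\ldots,t$ are made and $|\xi_s|\le\sigma_s^{2/3}$ for all $s\le t$. The numbers $v_t=\E(V(\gamma_t);A_t)$ satisfy $v_0=1$ and $v_t\le(1-\sigma_t^2)v_{t-1}+C_4\sigma_t^2$. Hence $v_t\le C_4$ for all $t$. By the Markov inequality, the process halts just before step $t$ with probability at most $C_4\sigma_t^4$. It halts just after step $t$ with probability at most $\sigma_t^4$. Finally, $\E u_t^2\le K^2\sigma_t^4v_{t-1}$. It remains to sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
The sequences $W=((J_i(n))_i)_{n\ge1}$ and $\wt W=((P_i(n))_i)_{n\ge1}$ are random walks on the countable set of finitely supported integer vectors. By the Hewitt--Savage law, each has a trivial tail $\sigma$-field. Let $(W',\wt W')$ have the conditional law of $(W,\wt W)$ given the event in the lemma. The law of $W'$ is absolutely continuous with respect to that of $W$, so the two laws agree on the tail $\sigma$-field. The same holds for $\wt W'$ and $\wt W$.

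Two random sequences in a countable set whose laws agree on the tail $\sigma$-field can be coupled so that a.s.\ they coincide from some time on (Goldstein (1979); Thorisson (2000), Chapter 4). Attach in this way a copy of $W$ to $W'$ and a copy of $\wt W$ to $\wt W'$, conditionally independently given $(W',\wt W')$. The event in the lemma is not affected by changes at finitely many times, so it holds a.s.\ for the two copies. The Poisson processes are completed between integer times according to their conditional law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Write $n=2^j$, $q=q_j$, $\ell=\ell_j$ and $m=\ell q$. Recall that $n/2\le a<b\le n$, and that $q\to0$ and $nq\to\infty$ along $\cal J$. Constants here may depend on $p_1$.

(a) Let $T_i$ be the time of the first ball in cell $i$ in the original scheme. Put $\psi(v)=e^{-av}-e^{-bv}$. Then $u_i:=\PP(T_i\in I)=\psi(-\ln(1-p_i))$, and the poissonised analogue is $\wt u_i=\psi(p_i)$. We have $|\psi'(v)|\le\ell(1+av)e^{-av}$, and this bound decreases in $v$. So, by (\ref{dbl}),
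\begin{equation}\label{diag}
\sum_i|u_i-\wt u_i|\le C\ell\sum_ip_i^2(1+ap_i)e^{-ap_i}\le\frac{C\ell}nM(n/4)\le\frac{C\ell q}n .
\end{equation}
The right side is both $o(1)$ and $o(mq)$. This proves the claim about the means. Also, $\E\wt Z_I^2=\sum\wt u_i(1-\wt u_i)\le\ell M(a)\le2m$.

For $i\ne k$, put $\kappa=1-\frac{p_ip_k}{(1-p_i)(1-p_k)}\in(0,1)$. The covariance of $\I(T_i>s)$ and $\I(T_k>t)$ is $(1-p_i)^s(1-p_k)^t(\kappa^{\min(s,t)}-1)$. Hence the covariance of $\I(T_i\in I)$ and $\I(T_k\in I)$ equals
\[
-(1-\kappa^a)u_iu_k-(\kappa^a-\kappa^b)(1-p_i)^b(1-p_k)^b\le-\ell p_ip_k(1-p_i-p_k)^{b-1},
\]
where we used $\kappa^a-\kappa^b\ge\ell(1-\kappa)\kappa^{b-1}$. Keep only the pairs with $p_i,p_k\le1/4$, for which $(1-p_i-p_k)^{b-1}\ge e^{-2n(p_i+p_k)}$. For large $j$, the sum of all covariances with $i\ne k$ is then at most
\[
-\ell\Big(\big(M(2n)-e^{-n/2}\big)^2-\sum_ip_i^2e^{-4np_i}\Big)\le-\ell q^2\big(1/4-o(1)\big),
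\]
because $M(2n)\ge q/2$ and $\sum p_i^2e^{-4np_i}\le q/n$. By (\ref{diag}), the sum $\sum u_i(1-u_i)$ of the variances differs from $\E\wt Z_I^2$ by $o(mq)$. This proves (a).

(b) We use the Efron--Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1). If $F$ is a square integrable function of independent variables, and $F_k$ does not depend on the $k$th of them, then $\Var F\le\sum_k\E(F-F_k)^2$. By martingale convergence, it also holds for countably many variables. In the original scheme, we compute $F_k$ by erasing ball $k$, while the other balls keep their times.

Let $Y_I^{(s)}$ be the number of cells that receive their $s$th ball during $I$. For $s\le3$ and $t\ge a$, we have $\PP(J_i(t)=s-1)\le4\,\E2^{-J_i(t)}\le4e^{-np_i/4}$. Thus $\E Y_I^{(s)}\le4\ell M(n/4)\le8m$. Erasing a ball changes $Y_I^{(s)}$ by at most one. It does so only if this ball is among the first $s$ balls of a cell whose $s$th or $(s+1)$th ball arrives during $I$. Hence $\Var Y_I^{(s)}\le Cm$ for $s=1,2$, and $N_I=Y_I^{(1)}+Y_I^{(2)}$ satisfies $\|N_I\|_{L^2}\le Cm$.

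Erasing a ball changes at most two of the variables $Z_I$, each by one, and at most $N_I$ balls affect a given $Z_I$. Therefore
\begin{equation}\label{ES}
\Var\sum_Ig_IZ_I^2\le2\sum_Ig_I^2\,\E\big((2|Z_I|+1)^2N_I\big)\le C\sum_Ig_I^2m_I\big(\|Z_I^2\|_{L^2}+1\big).
\end{equation}
For a single interval, (\ref{ES}) and (a) give $\|Z_I^2\|_{L^2}^2\le4m^2+Cm(\|Z_I^2\|_{L^2}+1)$. So $\|Z_I^2\|_{L^2}\le Cm$. Substituting this into (\ref{ES}), we obtain the required bound.

In the poissonised scheme, the independent variables are the first arrival times in the cells, and we erase a whole cell. The same argument applies with $N_I=\wt Y_I$, which has finite moments of all orders and satisfies $\|\wt Y_I\|_{L^2}\le Cm$.
\end{proof}

\bigskip
\footnotesize

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Boucheron, S., Lugosi, G., Massart, P.}, 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

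{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2023. Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite occupancy scheme. arXiv:1712.03487.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett. 119, 344--348.

{\sc Derbazi, Z., Gnedin, A., Marynych, A.}, 2023. Records in the infinite occupancy scheme. arXiv:2308.01739.

{\sc Diaconis, P., Fill, J. A.}, 1990. Strong stationary times via a new form of duality. Ann. Probab. 18, 1483--1522.

{\sc Durieu, O., Wang, Y.}, 2016. From infinite urn schemes to decompositions of self-similar Gaussian processes. Electron. J. Probab. 21; arXiv:1508.01506.

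{\sc Dutko, M.}, 1989. Central limit theorems for infinite urn models. Ann. Probab. 17, 1255--1263.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surv. 4, 146--171.

{\sc Goldstein, S.}, 1979. Maximal coupling. Z. Wahrsch. Verw. Gebiete 46, 193--204.

{\sc Iksanov, A., Kotelnikova, V.}, 2023. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Le Cam, L.}, 1960. An approximation theorem for the Poisson binomial distribution. Pacific J. Math. 10, 1181--1197.

{\sc Rio, E.}, 2009. Upper bounds for minimal distances in the central limit theorem. Ann. Inst. H. Poincar\'e Probab. Statist. 45, 802--817.

{\sc Ruzankin, P. S., Borisov, I. S.}, 2020. On the rate of Poisson approximation to Bernoulli partial sum processes. Statist. Probab. Lett. 162, 108754.

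{\sc Thorisson, H.}, 2000. Coupling, Stationarity, and Regeneration. Springer, New York.

\end{document}
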